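# Decomposition for all deadlines at once in preemptive parallel machine scheduling with release dates and controllable processing times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study preemptive scheduling of $n$ jobs with release dates and controllable processing times on $m\le n$ parallel machines. Compression costs are linear, and the common deadline is no earlier than the last release date. The decomposition algorithm of Shioura, Shakhlevich and Strusevich splits this problem along sets of jobs that depend on the deadline. We give a decomposition that does not depend on it. On uniform machines, it finds the minimum compression cost as a function of the deadline in $O(nm\log n)$ time, improving the previous bound of $O(n^2m)$. On identical machines, a separate argument gives $O(n\log n)$ time instead of $O(n^2\log m)$. The cost function has at most $2n$ breakpoints on identical machines, but can have $\Omega(nm)$ breakpoints with only two distinct speeds. The running time for uniform machines is therefore within a factor $O(\log n)$ of the worst-case output size.

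**Keywords** Submodular optimization · Parallel machine scheduling · Controllable processing times · Bicriteria scheduling · Decomposition

**Mathematics Subject Classification** 90C27 · 90B35 · 90C29

## 1 Introduction

When jobs can be shortened at a price, an earlier deadline can be met by paying more. A planner who is free to choose the deadline needs the minimum cost as a function of that choice. This function describes the Pareto frontier of makespan and total compression cost.

For a fixed deadline, the preemptive problem on parallel machines is a linear program over the intersection of a submodular polyhedron and a box. Shioura, Shakhlevich and Strusevich [13] solve it by a recursion of logarithmic depth. Each step finds an *instrumental set* of jobs and treats that set and its complement separately. Instrumental sets change with the deadline, so the recursion has to be restarted for each new deadline. The published algorithms for the whole frontier [12] are slower by a factor of order $n/\log n$.

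We ask whether there is one decomposition that serves all deadlines, and we show that there is. The instrumental sets for all deadlines can be encoded by a tree that is specified by two integers per job. As the jobs are decompressed one at a time, these integers change almost monotonically. This allows us to decompose the tree instead of the set of jobs. On uniform machines, we obtain the whole frontier within the time bound given in [13] for one deadline. On identical machines, we obtain it within a smaller bound.

Section 2 defines the problems and reviews earlier work, and Sect. 3 gives their submodular formulation. In Sect. 4 we develop the decomposition for a class of rank functions that includes those of the scheduling problems. Section 5 contains the scheduling algorithms and the bounds on the size of the frontier. Section 6 concludes.

## 2 Makespan and compression cost: a review

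The jobs of $N=\{1,\dots,n\}$ are processed on $m$ machines with speeds $s_1\ge\dots\ge s_m>0$. The machines are *identical* if all speeds equal 1, and *uniform* in general. Only the $n$ fastest machines are useful, and we assume $2\le m\le n$. Put $S_0=0$ and $S_k=s_1+\dots+s_k$.

Job $j$ has a release date $r(j)$, where $r(1)\le\dots\le r(n)$. Its processing time $p(j)$ is chosen from an interval $[l(j),u(j)]$ with $l(j)\ge0$, at a cost $w(j)(u(j)-p(j))$ with $w(j)\ge0$. Preemption and migration are allowed. At any moment a job uses at most one machine and a machine serves at most one job.

No job is completed before its release date, even if its processing time is zero. Hence we consider common deadlines $d\ge r(n)$. Let $d_0$ be the smallest such deadline that can be met with $\mathbf p=\mathbf l$. For $d\ge d_0$, let $W(d)$ be the minimum total cost of meeting $d$. This function is convex, non-increasing and piecewise linear. A *breakpoint* is a value $d>d_0$ at which its slope changes.

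The bicriteria problem
$$\alpha\,|\,r(j),\ p(j)=u(j)-x(j),\ pmtn\,|\,(C_{\max},W)$$
asks for $d_0$ and the sorted list of breakpoints, together with the values of $W$ at these points. Here $\alpha=P$ for identical machines and $\alpha=Q$ for uniform machines. Running times count arithmetic operations and comparisons.

*Fixed processing times.* A feasible schedule, if one exists, can be built in $O(n\log n)$ time on identical machines [7] and in $O(nm+n\log n)$ time on uniform machines [5, 8]. We therefore concentrate on choosing the processing times.

*Equal release dates.* The bicriteria problem was studied by Nowicki and Zdrzałka [6] and by Shakhlevich and Strusevich [10, 11]. The bounds listed in [13] are $O(n\log n)$ for identical machines [10] and $O(nm\log m)$ for uniform machines [12].

*Arbitrary release dates.* The closest work is that of Shioura, Shakhlevich and Strusevich [12, 13]; see also their survey [14]. In [12], $W$ is expressed through $n$ piecewise linear functions with at most $m+1$ pieces each. We use this representation, from which the upper bound of $nm$ breakpoints is immediate. We know of no later improvement of the running times in [12]. Table 1 compares the results.

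**Table 1** Results for arbitrary release dates

| | Identical machines | Uniform machines |
|---|---|---|
| One deadline [13] | $O(n\log n\log m)$ | $O(nm\log n)$ |
| All deadlines [12] | $O(n^2\log m)$ | $O(n^2m)$ |
| All deadlines, this paper | $O(n\log n)$, Sect. 5.2 | $O(nm\log n)$, Sect. 5.1 |
| Worst-case number of breakpoints | at most $2n$, Sect. 5.2 | $\Theta(nm)$, Sect. 5.3 |

## 3 Submodular reformulation

### 3.1 Preliminaries

We write $[i]=\{1,\dots,i\}$, $x^+=\max\{x,0\}$ and $p(Y)=\sum_{j\in Y}p(j)$. A set function $\varphi$ is *submodular* if $\varphi(X)+\varphi(Y)\ge\varphi(X\cup Y)+\varphi(X\cap Y)$ for all $X,Y$. It is *supermodular* if $-\varphi$ is submodular. The maximizers of a supermodular function are closed under union and intersection [3], so there is a smallest and a largest one. The next lemma is standard; cf. Topkis [15].

**Lemma 1** *Let $A$ be the smallest maximizer of a supermodular function $f$.*

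(i) *If $A\not\subseteq Y$, then $f(A\cup Y)>f(Y)$.*

(ii) *If $f'-f$ is non-decreasing with respect to inclusion, then every maximizer of $f'$ contains $A$.*

*Proof* If $A\not\subseteq Y$, then $f(A\cup Y)-f(Y)\ge f(A)-f(A\cap Y)>0$. Under the assumption of (ii), this gives $f'(A\cup Y)>f'(Y)$. □

For a submodular function $\varphi$ on $2^N$ with $\varphi(\emptyset)=0$, consider
$$
\text{(LP):}\quad
\begin{array}{ll}
\text{Minimize}&\sum_{j\in N}w(j)(u(j)-p(j))\\
\text{subject to}&p(Y)\le\varphi(Y),\quad Y\subseteq N,\\
&l(j)\le p(j)\le u(j),\quad j\in N.
\end{array}
$$
Fix an ordering $j_1,\dots,j_n$ of $N$ with $w(j_1)\ge\dots\ge w(j_n)$. Put $w(j_{n+1})=0$ and $\omega_t=w(j_t)-w(j_{t+1})$. For $0\le t\le n$, define $N_t=\{j_1,\dots,j_t\}$ and
$$
\lambda^t(j)=\begin{cases}u(j),&j\in N_t,\\ l(j),&j\notin N_t,\end{cases}
\qquad
E_t=\max_{Y\subseteq N}\{\lambda^t(Y)-\varphi(Y)\}. \tag{1}
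$$
The maximizers in (1) are the instrumental sets for $N_t$ in the sense of [13].

**Theorem 1** (cf. [13, Theorems 1 and 2]) *Problem (LP) is feasible if and only if $E_0=0$. In that case $p(j_t)=u(j_t)-(E_t-E_{t-1})$, $1\le t\le n$, is an optimal solution, and its cost is*
$$\sum_{t=1}^n\omega_tE_t. \tag{2}$$

The statements in [13] use the function $\tilde\varphi(X)=\min_Y\{\varphi(Y)+u(X\setminus Y)-l(Y\setminus X)\}$. The form above follows from $\tilde\varphi(N_t)=u(N_t)-E_t$ and summation by parts.

### 3.2 Nested concave rank functions

Let $\nu(Y)=\min\{m,|Y|\}$, and let $r_k(Y)$ be the $k$-th smallest release date in $Y$. By [13, Sect. 3.2], processing times $\mathbf p\ge\mathbf 0$ admit a schedule with deadline $d\ge r(n)$ if and only if $p(Y)\le\varphi_d(Y)$ for all $Y\subseteq N$, where
$$
\begin{aligned}
\varphi_d(Y)&=\sum_{k=1}^{\nu(Y)}s_k\,(d-r_k(Y))\\
&=\sum_{i=1}^{n-1}(r(i+1)-r(i))\,S_{\nu(Y\cap[i])}+(d-r(n))\,S_{\nu(Y)}.
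\end{aligned}\tag{3}
$$
The two expressions agree because each $s_k$ has the same coefficient in both. We write $E_t(d)$ for the value (1) with $\varphi=\varphi_d$.

Let $\mathcal G$ be the class of non-decreasing concave functions $g:\{0,\dots,m\}\to\mathbb R$ with $g(0)=0$. For $g\in\mathcal G$, the set function $g(\nu(Y))$ is submodular and non-decreasing. We call a rank function *nested concave* if
$$\varphi(Y)=\sum_{i=1}^n g_i(\nu(Y\cap[i])),\qquad g_1,\dots,g_n\in\mathcal G. \tag{4}$$
The function (3) has this form, and the deadline appears only in $g_n$.

## 4 Decomposition for nested concave rank functions

In this section $g_1,\dots,g_{n-1}$ are given as tables, while $g_n$ is left unspecified. We put $g_0=0$.

### 4.1 The threshold tree

Fix a vector $\lambda\ge0$. For $0\le i\le n$, define the supermodular function
$$f_i(Y)=\lambda(Y)-\sum_{h=1}^{i-1}g_h(\nu(Y\cap[h])),\qquad Y\subseteq[i].$$
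For $Y\subseteq[i-1]$ we have
$$f_i(Y)=f_{i-1}(Y)-g_{i-1}(\nu(Y)),\qquad f_i(Y\cup\{i\})=f_i(Y)+\lambda(i). \tag{5}$$

Call a set *$i$-critical* if, for some $c\in\mathcal G$, it is the smallest maximizer of $f_i(Y)-c(\nu(Y))$ over $Y\subseteq[i]$. Whatever $g_n$ is, the smallest maximizer of $\lambda(Y)-\varphi(Y)$ is $n$-critical.

For $i\ge1$, let $A_i$ and $B_i$ be the smallest maximizers over $Y\subseteq[i-1]$ of $f_i(Y)-\lambda(i)\nu(Y)$ and of $f_i(Y)$, respectively. By (5), both are $(i-1)$-critical. The *thresholds* of job $i$ are
$$a_i=\nu(A_i),\qquad b_i=\nu(B_i).$$
These two numbers determine the role of job $i$ in every $i$-critical set.

**Lemma 2** *Let $i\ge1$, let $Y$ be $i$-critical, and put $Y'=Y\setminus\{i\}$.*

(a) *The set $Y'$ is $(i-1)$-critical.*

(b) *If $|Y|<m$, then $i\in Y$ if and only if $|Y|>a_i$.*

(c) *If $|Y|\ge m$, then $Y'=B_i$ and $f_i(Y)=f_i(Y')+\lambda(i)$.*

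*Proof* Let $Y$ be the smallest maximizer of $F(Z)=f_i(Z)-c(\nu(Z))$, where $c\in\mathcal G$.

(a) The function
$$c'(k)=\min\{c(k),\ c(\min\{k+1,m\})-\lambda(i)\}$$
is a minimum of two non-decreasing concave functions. Hence $g_{i-1}+c'-c'(0)\in\mathcal G$. For $Z\subseteq[i-1]$, (5) gives
$$\max\{F(Z),F(Z\cup\{i\})\}=f_{i-1}(Z)-(g_{i-1}+c')(\nu(Z)).$$
The maximizers of this expression are the sets $X\setminus\{i\}$ with $X$ a maximizer of $F$. The smallest of them is $Y'$.

(b) Put $k=|Y|$ and $F_0(Z)=f_i(Z)-\lambda(i)\nu(Z)$. The function $F_0$ is supermodular.

Suppose that $i\notin Y$. Adding $i$ cannot increase $F$, so $c(k+1)-c(k)\ge\lambda(i)$. By concavity, all earlier increments of $c$ are at least $\lambda(i)$. If $Y\not\subseteq A_i$, then $F(Y)>F(Y\cap A_i)$ by the minimality of $Y$, and therefore $F_0(Y)>F_0(Y\cap A_i)$. Supermodularity gives $F_0(A_i\cup Y)>F_0(A_i)$, contrary to the choice of $A_i$. Thus $Y\subseteq A_i$ and $k\le a_i$.

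Suppose that $i\in Y$. Since $F(Y)>F(Y')$, we have $c(k)-c(k-1)<\lambda(i)$, and the same holds for all later increments. If $A_i\not\subseteq Y'$, then (5), Lemma 1(i) for $F_0$ on $2^{[i-1]}$, and the submodularity of $\nu$ give
$$
\begin{aligned}
f_i(A_i\cup Y)-f_i(Y)&=f_i(A_i\cup Y')-f_i(Y')\\
&>\lambda(i)\,(\nu(A_i\cup Y')-\nu(Y'))\\
&\ge\lambda(i)\,(\nu(A_i\cup Y)-\nu(Y))\\
&\ge c(\nu(A_i\cup Y))-c(\nu(Y)).
\end{aligned}
$$
This contradicts the optimality of $Y$. Thus $A_i\subseteq Y'$ and $a_i<k$.

(c) If $B_i\not\subseteq Y'$, then Lemma 1(i) and (5) give $f_i(B_i\cup Y)>f_i(Y)$. This is impossible, since $\nu(B_i\cup Y)=\nu(Y)=m$. Hence $Z=B_i\cup(Y\cap\{i\})$ is a subset of $Y$. We have $f_i(Z)\ge f_i(Y)$ by the choice of $B_i$, and $c(\nu(Z))\le c(\nu(Y))$. So $Z$ maximizes $F$, which forces $Z=Y$.

The last equality in (c) follows from (5) if $i\in Y$. If $i\notin Y$, then adding $i$ increases $F$ by $\lambda(i)$, so $\lambda(i)=0$ and the equality holds again. □

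A *state* is a pair $(i,k)$ with $0\le i\le n$ and $0\le k\le\min\{i,m\}$. The states with first entry $i$ form *row* $i$. The *threshold tree* has root $(0,0)$. Every other state $(i,k)$ has one incoming arc, from a parent $(i-1,k')$, defined by
$$
\begin{array}{l|l|l}
\text{case}&k'&\text{arc length}\\ \hline
k<m,\ k\le a_i&k&-g_{i-1}(k')\\
k<m,\ k>a_i&k-1&\lambda(i)-g_{i-1}(k')\\
k=m&\max\{b_i,m-1\}&\lambda(i)-g_{i-1}(k')
\end{array}\tag{6}
$$
The parent is a state because $a_i,b_i\le\min\{i-1,m\}$. Let $V(i,k)$ be the length of the path from the root to $(i,k)$.

**Lemma 3** *For every $i$ and every $c\in\mathcal G$,*
$$\max_{Y\subseteq[i]}\{f_i(Y)-c(\nu(Y))\}=\max_k\{V(i,k)-c(k)\}. \tag{7}$$
*If $Y_*$ is the smallest maximizer on the left, then $\nu(Y_*)$ is the smallest maximizer on the right.*

*Proof* We first prove two claims by induction on $i$. Both are trivial for $i=0$.

First, each state $(i,k)$ has a set $Y\subseteq[i]$ with $\nu(Y)=k$ and $f_i(Y)=V(i,k)$. To obtain it, take the set of the parent, add job $i$ in the last two cases of (6), and apply (5).

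Second, $V(i,\nu(Y))=f_i(Y)$ for every $i$-critical set $Y$. By Lemma 2(b), (c) and (5), the parent of $(i,\nu(Y))$ is $(i-1,\nu(Y'))$, and the arc has length $f_i(Y)-f_{i-1}(Y')$. By Lemma 2(a), the induction hypothesis applies to $Y'$.

The two claims give (7), with the right-hand maximum attained at $\nu(Y_*)$. If $k$ also attains it, then the set given by the first claim is a maximizer on the left. That set contains $Y_*$, so $k\ge\nu(Y_*)$. □

Applied to row $i-1$, the lemma gives
$$
\begin{aligned}
a_i&=\min\operatorname*{argmax}_k\,\{V(i-1,k)-g_{i-1}(k)-\lambda(i)k\},\\
b_i&=\min\operatorname*{argmax}_k\,\{V(i-1,k)-g_{i-1}(k)\}.
\end{aligned}\tag{8}
$$
Thus one tree can be built row by row in $O(nm)$ time.

*Remark 1* The value $V(i,k)$ need not be the maximum of $f_i(Y)$ over the sets with $\nu(Y)=k$. For example, let $m=n=3$, $\lambda=(10,10,1)$ and $g_1=0$, and let $g_2$ take the values $0,20,22,23$. Then $V(3,2)=-9$, while $f_3(\{1,2\})=-2$. Lemma 3 shows that such losses never affect (7).

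From now on, a superscript $t$ refers to the vector $\lambda^t$ of (1). Put
$$D_t=\sum_{i=1}^n\left(|a_i^t-a_i^{t-1}|+|b_i^t-b_i^{t-1}|\right).$$

**Lemma 4** *For $1\le t\le n$ we have $b_i^{t-1}\le b_i^t$ for all $i$, and $a_i^{t-1}\le a_i^t$ for all $i\ne j_t$. Consequently, $\sum_{t=1}^nD_t\le4nm$.*

*Proof* Passing from $t-1$ to $t$ adds the non-decreasing function $\lambda^t(Y)-\lambda^{t-1}(Y)$ to the objective that defines $B_i$. The same is true for $A_i$ if $i\ne j_t$. The inequalities follow from Lemma 1(ii).

All thresholds lie between $0$ and $m$, so the total variation of $b_i$ is at most $m$. The sequence of values of $a_i$ consists of two non-decreasing parts and one step between them. Its total variation is at most $3m$. □

### 4.2 Recursive procedure

By Lemma 3, it suffices to find the last row $V^t(n,\cdot)$ for every $t$. We halve the range of $t$ recursively and contract the parts of the tree that stay unchanged within a range.

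Let $I=[\alpha,\beta]$ be an integer interval with $0\le\alpha<\beta\le n$. Job $i$ is *non-fixed* in $I$ if $i\in N_\beta\setminus N_\alpha$, and *fixed* otherwise. A threshold $\theta\in\{a_i,b_i\}$ is *open* if job $i$ is non-fixed or $\theta^\alpha\ne\theta^\beta$. The *window* of an open threshold is

- $\{0,\dots,\min\{i-1,m\}\}$, if job $i$ is non-fixed;
- $\{\theta^\alpha,\dots,\theta^\beta\}$, if job $i$ is fixed.

By Lemma 4, an open threshold stays in its window for all $t\in I$. Every other threshold is constant on $I$.

Let $R(I)$ consist of the following states:

- the root and all of row $n$;
- all of rows $i-1$ and $i$, for each non-fixed job $i$;
- $(i-1,k)$ and $(i,k)$, whenever $k$ lies in the window of an open threshold of job $i$.

A state $(i,k)$ with $i\ge1$ is *undecided* if job $i$ is non-fixed, or if $k<m$ and $a_i^\alpha<k\le a_i^\beta$, or if $k=m$ and $b_i^\alpha<m=b_i^\beta$. Otherwise it is *decided*. By (6) and Lemma 4, a decided state has the same parent and the same arc length for all $t\in I$.

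**Lemma 5**

(i) *Every undecided state belongs to $R(I)$, and so does its parent for each $t\in I$.*

(ii) *If $I'\subseteq I$, then every threshold open in $I'$ is open in $I$, and $R(I')\subseteq R(I)$.*

*Proof* (i) This is clear if job $i$ is non-fixed. Otherwise, for an undecided state $(i,k)$, the relevant threshold is open and its window contains both $k-1$ and $k$.

(ii) If job $i$ is non-fixed in $I$, then both of its thresholds are open and rows $i-1$ and $i$ lie in $R(I)$. Otherwise it is also fixed in $I'=[\alpha',\beta']$, and each of its thresholds satisfies $\theta^\alpha\le\theta^{\alpha'}\le\theta^{\beta'}\le\theta^\beta$. □

For a given $t\in I$, the *link* of a non-root state $v\in R(I)$ is a pair $(v',\ell)$. Here $v'$ is the nearest proper ancestor of $v$ in $R(I)$, and $\ell$ is the length of the path from $v'$ to $v$. If $v$ is decided, then by Lemma 5(i) every arc of this path enters a decided state. The link of a decided state is therefore the same for all $t\in I$.

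The *description* of $I$ consists of the lexicographically sorted list $R(I)$, the open thresholds with their values at $\alpha$ and $\beta$, and the links of the decided states of $R(I)$. Thresholds are stored with their rows, and links are stored with pointers into the list.

**Procedure** SPLIT$(I)$

INPUT: the description of $I=[\alpha,\beta]$.
OUTPUT: the rows $V^t(n,\cdot)$ for $\alpha<t<\beta$.

**Step 1.** If $\beta-\alpha=1$, return. Otherwise put $\gamma=\lfloor(\alpha+\beta)/2\rfloor$ and $V^\gamma(0,0)=0$.

**Step 2.** For each row $i\ge1$ that meets $R(I)$, in increasing order, do the following.

- **2-1.** Compute each open threshold of job $i$ at $t=\gamma$ by (8), with $k$ restricted to its window.
- **2-2.** Link each undecided state of the row to its parent, as given by (6).
- **2-3.** For each state $v\in R(I)$ of the row, with link $(v',\ell)$, put $V^\gamma(v)=V^\gamma(v')+\ell$.

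Output $V^\gamma(n,\cdot)$.

**Step 3.** For each $I'\in\{[\alpha,\gamma],[\gamma,\beta]\}$, find its open thresholds and the set $R(I')$. Scan the non-root states of $R(I)$ in order. A state with link $(v',\ell)$ receives the new link $(v',\ell)$ if $v'\in R(I')$. Otherwise it receives $(v'',\ell+\ell')$, where $(v'',\ell')$ is the new link of $v'$. Keep the new links of those states of $R(I')$ that are decided in $I'$.

**Step 4.** Call SPLIT$([\alpha,\gamma])$ and SPLIT$([\gamma,\beta])$.

To start, we build the trees for $t=0$ and $t=n$ directly and call SPLIT$([0,n])$. In this interval all jobs are non-fixed, so its description contains no links.

**Lemma 6** *Steps 2 and 3 correctly compute $V^\gamma(n,\cdot)$ and the descriptions of the two subintervals, in $O(|R(I)|)$ time.*

*Proof* For Step 2 we use induction on the rows. The states needed in Step 2-1 lie in row $i-1$ of $R(I)$, so their values are known. The true threshold is the smallest maximizer in (8) and lies in the window. It is therefore also the smallest maximizer within the window. The threshold needed for an undecided state is open, so Step 2-2 finds the correct arc. By Lemma 5(i), this arc is the link of the state. Hence Step 2-3 is correct.

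By Lemma 5(ii), every threshold that can be open in $I'$ is now known at both ends of $I'$. Moreover, $R(I')\subseteq R(I)$, and both sets contain the root. Step 3 therefore finds the nearest proper ancestors in $R(I')$, and the path lengths, in the tree for $t=\gamma$. Since $\gamma\in I'$, these are the required links.

Each row has at most two windows. The states needed for row $i$ are found by scanning the listed parts of rows $i-1$ and $i$ together. Thus each listed state is handled a constant number of times. □

### 4.3 Running time

**Theorem 2** *Let $g_1,\dots,g_{n-1}\in\mathcal G$, $\mathbf 0\le\mathbf l\le\mathbf u$ and $\mathbf w\ge\mathbf 0$ be given. In $O(nm\log n)$ time and $O(nm)$ space one can compute numbers $v_t(k)$, $0\le t\le n$, $0\le k\le m$, such that for every $g_n\in\mathcal G$ the values (1) for the rank function (4) are*
$$E_t=\max_{0\le k\le m}\{v_t(k)-g_n(k)\}. \tag{9}$$
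*Problem (LP) can then be solved for any $g_n\in\mathcal G$ in $O(nm)$ further time.*

*Proof* Take $v_t(k)=V^t(n,k)$. Formula (9) is Lemma 3, and the last claim follows from Theorem 1.

An open threshold $\theta$ of a fixed job contributes at most $2(\theta^\beta-\theta^\alpha+1)\le4(\theta^\beta-\theta^\alpha)$ states to $R(I)$. Hence
$$|R(I)|\le(m+2)+2(m+1)(\beta-\alpha)+4\sum_{t=\alpha+1}^{\beta}D_t.$$
At one level of the recursion, the sets $\{\alpha+1,\dots,\beta\}$ are non-empty and disjoint. By Lemma 4, the sizes $|R(I)|$ at that level sum to $O(nm)$. There are $O(\log n)$ levels, so Lemma 6 gives the time bound. Executing the calls level by level requires only two levels to be stored at once, which gives the space bound. □

### 4.4 Comparison with earlier methods

Procedure DECOMP of [13] also halves the list of jobs ordered by weight. It then partitions the jobs by an instrumental set. This works for any submodular function, but the function must be fully specified. Procedure SPLIT requires the form (4) and never reads $g_n$. A job may take part in many of its subproblems at one level, and Lemma 4 bounds the total size of these appearances.

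Halving a sequence of updates while contracting what stays unchanged follows Eppstein's offline algorithm for minimum spanning trees [2]. Section 4.1 also has classical antecedents. The map $c\mapsto c'$ in Lemma 2 corresponds to the merging of composite machines by Gonzalez and Sahni [4]. The threshold $a_i$ is analogous to the rank of a newly released job among the unfinished jobs in the algorithm of Labetoulle et al. [5]. Our contribution is to encode all critical sets by thresholds of small total variation, which makes the contraction effective.

## 5 Application to parallel machine scheduling

### 5.1 Uniform machines

**Theorem 3** *On uniform machines with arbitrary release dates, the function $W(d)$, $d\ge d_0$, can be computed in $O(nm\log n)$ time and $O(nm)$ space. Afterwards, optimal processing times for any $d\ge d_0$ can be found in $O(n\log m)$ time.*

*Proof* Apply Theorem 2 with $g_i(k)=(r(i+1)-r(i))S_k$. By (3) and (9),
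$$E_t(d)=\max_{0\le k\le m}\{v_t(k)-(d-r(n))S_k\},\qquad d\ge r(n).$$
Since $v_0(0)=0$, Theorem 1 gives
$$d_0=r(n)+\max_{1\le k\le m}v_0(k)^+/S_k.$$

Each $E_t$ is the upper envelope of $m+1$ lines that are already sorted by slope, so it can be built in $O(m)$ time. By (2), $W=\sum_t\omega_tE_t$. Sort the at most $nm$ breakpoints of $E_1,\dots,E_n$ that exceed $d_0$. Starting from the value and right slope of $W$ at $d_0$, update both in constant time at each of these points. This takes $O(nm\log n)$ time.

For a given $d$, evaluate each envelope by binary search and apply Theorem 1. □

### 5.2 Identical machines

On identical machines, the $m+1$ numbers $v_t(k)$ can be replaced by a single number. For $d\ge r(n)$ and $T=\{r(1),\dots,r(n),d\}$, we have
$$\varphi_d(Y)=\min_{\tau\in T}\Big\{m(d-\tau)+\sum_{j\in Y}(\tau-r(j))^+\Big\}. \tag{10}$$
Indeed, $d-r(j)\le(d-\tau)+(\tau-r(j))^+$, and summing over the $\nu(Y)$ earliest jobs of $Y$ shows that each term of the minimum is at least $\varphi_d(Y)$. Equality holds for $\tau=d$ if $|Y|<m$, and for $\tau=r_m(Y)$ otherwise.

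Define
$$
\begin{aligned}
H_t(\tau)&=\sum_{j\in N}\big(\lambda^t(j)-(\tau-r(j))^+\big)^+\\
&=\sum_{j\in N}(r(j)+\lambda^t(j)-\tau)^+-\sum_{j\in N}(r(j)-\tau)^+,
\end{aligned}\tag{11}
$$
and put $M(t,i)=H_t(r(i))+m\,r(i)$ and $K_t=\max_iM(t,i)$. Substituting (10) into (1) and maximizing first over $Y$ gives
$$E_t(d)=\max\{H_t(d),\ K_t-md\}. \tag{12}$$

On $[r(n),\infty)$ the last sum in (11) vanishes, so $H_t(d)+md$ is convex there. This function is at most $K_t$ at $d=r(n)$ and tends to infinity. Hence the values $d\ge r(n)$ with $H_t(d)+md\le K_t$ form an interval $[r(n),\delta_t]$. We have $E_t(d)=K_t-md$ on this interval, and $E_t(d)=H_t(d)$ for $d\ge\delta_t$.

**Lemma 7** *We have $\delta_0\le\dots\le\delta_n$. All values $K_t$ and $\delta_t$ can be computed in $O(n\log n)$ time.*

*Proof* With $j=j_t$, the difference
$$H_t(\tau)-H_{t-1}(\tau)=\min\{u(j)-l(j),\ (r(j)+u(j)-\tau)^+\} \tag{13}$$
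is non-increasing in $\tau$. Choose $i$ with $M(t-1,i)=K_{t-1}$. Since $\delta_{t-1}\ge r(i)$,
$$H_t(\delta_{t-1})-H_{t-1}(\delta_{t-1})\le M(t,i)-M(t-1,i)\le K_t-K_{t-1}.$$
Thus $H_t(\delta_{t-1})+m\delta_{t-1}\le K_t$, which means $\delta_{t-1}\le\delta_t$.

By (13), for $t<t'$ the difference $M(t',i)-M(t,i)$ is non-increasing in $i$. With its columns reversed, $M$ is therefore totally monotone. The algorithm of Aggarwal et al. [1] finds all row maxima of such an $(n+1)\times n$ matrix with $O(n)$ entry evaluations and $O(n)$ further operations.

To evaluate entries, build a balanced search tree whose $2n$ leaves hold the numbers $r(j)+l(j)$ and $r(j)+u(j)$. At stage $t$, one leaf of each job is *active*, namely the one that represents $r(j)+\lambda^t(j)$. Each node stores the number and the sum of its active leaves. Consecutive stages differ in two leaves, so path copying [9] stores all stages in $O(n\log n)$ time. The first sum in the second line of (11) can then be evaluated in $O(\log n)$ time for any $t$ and $\tau$. The other sum is precomputed for all $\tau=r(i)$. This gives all $K_t$ in $O(n\log n)$ time.

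To find the $\delta_t$, move a point $\tau$ to the right from $r(n)$ through the sorted leaves. Maintain the number and the sum of the active leaves to its right. These give the current linear piece of $H_t(\tau)+m\tau$. On reaching $\delta_t$, pass to stage $t+1$ by updating two leaves. Since $\delta_t\le\delta_{t+1}$, the point never moves back, and the scan takes $O(n)$ time. □

**Theorem 4** *On identical machines with arbitrary release dates, the function $W(d)$, $d\ge d_0$, has at most $2n$ breakpoints and can be computed in $O(n\log n)$ time. Afterwards, optimal processing times for any $d\ge d_0$ can be found in $O(n)$ time.*

*Proof* By (12) and Theorem 1,
$$d_0=\max\Big\{K_0/m,\ \max_{j\in N}\,(r(j)+l(j))\Big\}.$$
Put $y_h=r(j_h)+u(j_h)$. For $d\ge d_0$, formula (11) reduces to $H_t(d)=\sum_{h\le t}(y_h-d)^+$. All values $E_t(d)$ for one deadline can thus be found in $O(n)$ time, which proves the last claim.

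Let $q$ be the number of indices $t\ge1$ with $\delta_t\le d$. By Lemma 7, these indices are $1,\dots,q$. From (2) and (12) we obtain
$$W(d)=\sum_{h\le q}\big(w(j_h)-w(j_{q+1})\big)(y_h-d)^++\sum_{t>q}\omega_tK_t-md\,w(j_{q+1}). \tag{14}$$
Every breakpoint is therefore among $\delta_1,\dots,\delta_n,y_1,\dots,y_n$.

Sort these numbers and precompute the suffix sums of $\omega_tK_t$. As $d$ increases, maintain the sums of $1$, $y_h$, $w(j_h)$ and $w(j_h)y_h$ over the set $\{h\le q\mid y_h>d\}$. Each index enters and leaves this set at most once. The four sums give each linear piece of (14) in constant time. □

*Remark 2* For $m\le n/2$, this problem is at least as hard as sorting $n/2$ numbers. Take $r(j)=l(j)=0$, $u(j)=1$ and distinct positive weights. For $1\le d\le n/m$, we have a continuous knapsack problem with capacity $md$. The successive slopes of $W$, divided by $-m$, list the $n-m$ smallest weights in order.

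### 5.3 The number of breakpoints

We now show that the factor $m$ in Theorem 3 is unavoidable, even with two distinct speeds. When the number of speeds is bounded, this factor is caused by the release dates.

**Theorem 5**

(i) *For all $4\le m\le n$, there is an instance with speeds 1 and 2 in which $W$ has at least $nm/42$ breakpoints.*

(ii) *If all release dates are equal and there are $\sigma$ distinct speeds, then $W$ has at most $3n\sigma$ breakpoints.*

*Proof* (i) Put $q=\lfloor m/4\rfloor$. Let $q$ machines have speed 2 and the others speed 1. Form $\lfloor n/(3q)\rfloor$ groups of jobs. Group $z=1,2,\dots$ has *scale* $X=32^zq^2$ and contains

- $q$ *short* jobs with release date 0 and upper bounds $X-(q+1)e$, for $e=0,\dots,q-1$;
- $2q$ *long* jobs with upper bound $3X$ and release dates $2q,2q-1,\dots,1$.

Any remaining jobs have release date and upper bound 0. All lower bounds are 0, so $d_0=2q$. Let $j_1,\dots,j_n$ list the groups in turn, each in the order just given, followed by the remaining jobs. Put $w(j_t)=n+1-t$. Then $W=\sum_tE_t$. Since all $E_t$ are convex, a breakpoint of any of them beyond $d_0$ is a breakpoint of $W$.

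Fix a group with scale $X$ and an integer $h$ with $q\le h\le2q-1$. Let $j_t$ be the $h$-th long job of the group, and let $d\in[X/2,X]$. Since $\lambda^t$ vanishes outside $N_t$, there is a maximizer $Y\subseteq N_t$ in (1). It contains the first $h$ long jobs of the group, because adding a job increases $\varphi_d$ by at most $2d<3X$.

Suppose that the set $Z$ of jobs of $Y$ from earlier groups is non-empty. Each such job has upper bound at most $3X/32$, and all of them together have total at most $7qX/31$. Hence
$$u(Z)<\min\{|Z|,q\}\,X/4.$$
On the other hand, $|Y\setminus Z|\le3q\le m-q$. Removing $Z$ therefore decreases the last term of (3) by at least $\min\{|Z|,q\}(d-2q)$, and it increases no other term. Since $d-2q>X/4$, this contradicts the optimality of $Y$.

So $Y$ consists of the $h$ long jobs and some of the largest short jobs of the group. Consider adding a short job to a set of these $h$ long jobs and $e<q$ short jobs. By (3), the added capacity accrues at rate 2 until $q$ jobs of that set have been released, and at rate 1 afterwards. The long jobs are released at times $2q-h+1,\dots,2q$, so the rate changes at time $3q-h-e$. The gain from adding the next largest short job is thus
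$$X-(q+1)e-(d+3q-h-e)=d_{e,h}-d,\qquad\text{where } d_{e,h}=X-3q+h-qe.$$
These gains decrease with $e$. Hence on $[X/2,X]$ the function $E_t(d)$ is a linear function plus $\sum_{e=0}^{q-1}(d_{e,h}-d)^+$.

The $q^2$ numbers $d_{e,h}$ are distinct and lie in $(X/2,X)$. These intervals are disjoint for different groups and lie beyond $d_0$. The number of breakpoints of $W$ is therefore at least
$$q^2\lfloor n/(3q)\rfloor\ge nq/6\ge nm/42.$$

(ii) We may assume that all release dates are 0. Let $d>d_0$ be a breakpoint of $E_t$, and let $Y^-\subseteq Y^+$ be the smallest and the largest maximizer in (1). The slopes of $E_t$ to the left and right of $d$ are $-S_{\nu(Y^+)}$ and $-S_{\nu(Y^-)}$. Assign to $d$ the machines $\nu(Y^-)+1,\dots,\nu(Y^+)$. By convexity, different breakpoints of $E_t$ receive disjoint non-empty sets of machines. At most $\sigma$ of these sets contain the last machine of some speed. Over $t=1,\dots,n$, this accounts for at most $n\sigma$ breakpoints.

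For any other breakpoint, $|Y^+|<m$ and the assigned machines have a common speed $s$. Take $j\in Y^+\setminus Y^-$. Adding $j$ to $Y^-$ shows that $\lambda^t(j)\le ds$, and removing it from $Y^+$ shows that $\lambda^t(j)\ge ds$. So $d$ equals $l(j)/s$ or $u(j)/s$. There are at most $2n\sigma$ such numbers. □

The upper bounds $u(j)$ in part (i) are integers of magnitude $2^{O(n/m)}m^2$. In particular, all data are polynomially bounded when $m$ is proportional to $n$.

## 6 Conclusions

For nested concave rank functions, a single decomposition of logarithmic depth serves every choice of the last term. For preemptive scheduling with release dates and linear compression costs, this gives the whole frontier of makespan and cost in $O(nm\log n)$ time on uniform machines. On identical machines, $O(n\log n)$ time suffices. By Theorem 5, an algorithm that lists the frontier for uniform machines can improve our worst-case bound by at most a logarithmic factor.

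Whether that factor can be removed remains open. We have also not treated deadlines earlier than $r(n)$, which are meaningful if a job compressed to zero may be dropped altogether. Finally, it would be interesting to replace the chain $[1]\subset\dots\subset[n]$ in (4) by an arbitrary laminar family.
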